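# Nonconvex Consensus ADMM on Large Networks: Convergence Under Fixed Delay and Random Loss, and Local Rates Governed by Graph Capacity

Claude

*Autonomous unpublished manuscript*

***Abstract*—Xu, Chu, Geng and Nian proved that the alternating direction method of multipliers (ADMM) they use for wind farm power optimization approaches the stationary set when communication is perfect. They left delay and loss for future analysis. We strengthen their theorem without changing the algorithm, for smooth nonconvex costs with blockwise convex regularizers and compact convex constraints on bounded-degree graphs. Suppose that messages are delayed by $s$ rounds and lost independently with probability $p<1$. From a consistent start, ADMM converges almost surely to the stationary set once the penalty exceeds a threshold independent of the network size. If every block is held by at least two agents, a penalty of order $L(1+s)^2$ suffices for every $p<1$, where $L$ is the smoothness constant. This order is necessary already for $p=0$. For arbitrary copy patterns, an extra factor $(s+1/(1-p))^{1/2}$ suffices. We also bound the expected squared residual of any set of agents, averaged over $K$ rounds, by a capacity of that set. With perfect communication and blocks of dimension $O(\log (K+1))$, this bound is attained up to constants on every bounded-degree graph, for every set and every $K$.**

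***Index Terms*—ADMM, nonconvex optimization, communication delay, packet loss, graph capacity, large wind farms.**

## I. Introduction

Wakes couple each turbine of a wind farm to its neighbors, so maximizing total power is a large, sparse, nonconvex problem. In [1], it is written in general consensus form and solved by ADMM with messages between turbines. Theorem 1 of [1] states that the iterates approach the stationary set. The simulations there suggest two further properties: the method tolerates delayed and lost messages, and its running time hardly grows with the farm. Neither is proved, and the first is posed as future work.

For perfect communication, convergence of nonconvex consensus ADMM was established in [2]. The analysis in [3] covers every penalty $\rho>\max\{L,2\mu\}$, where $\mu$ is the weak convexity modulus. Such analyses bound the sum of all squared residuals by the total initial cost gap. With $n$ agents and $K$ rounds, this gives $O(n/K)$ for a specified agent, which is uninformative until $K$ is comparable to $n$.

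For imperfect communication, the nonconvex analyses in [4]–[6] assume bounded delays and use proximal or surrogate steps. Random loss is treated in [7] for a relaxed ADMM on convex problems. The method simulated in [1] falls outside these results. It never waits, its messages can be arbitrarily old, and its multipliers keep being updated with stale data.

Guarantees that are independent of network size are known under strong convexity [8]. Local optima of finite-label problems can be found in polylogarithmically many rounds by a clustering algorithm [9]. The work closest to our local analysis concerns continuous-time dissipative systems. Gallay and Slijepčević [10] bound the energy dissipated in a fixed region up to time $T$ by $O(\sqrt T)$ on the line and $O(T/\log T)$ in the plane, and note that periodic orbits exist in higher dimensions. Lattices are treated in [11]. The idea of a local energy balance, and those orders of magnitude, are theirs.

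The contributions of this paper are the following.

(a) Almost sure convergence is proved for the unmodified algorithm of [1], from a consistent start, under fixed delay and independent losses. When every block is shared, the sufficient penalty does not depend on the loss rate. An example without losses shows that its quadratic dependence on the delay cannot be improved.

(b) The mean squared residual of any set of agents is bounded by a capacity of that set, with constants independent of $n$. This holds in the setting of (a) and, for perfect links, throughout the penalty range of [3].

(c) For perfect links, a matching lower bound is constructed on every bounded-degree graph, using blocks of logarithmic dimension. Hence an agent's worst-case mean residual vanishes uniformly in the network size exactly when the limiting graph is recurrent.

Sections II and III describe the problem and the algorithm. Section IV states the convergence results, Section V gives worst-case examples, and Section VI concludes. The proofs are in the appendices.

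## II. General Form Consensus Problem

### A. Problem Formulation

Agent $j\in\mathcal N=\{1,\dots,n\}$ owns a block $u_j\in\mathcal U_j\subset\mathbb R^{m_j}$. Agent $i$ stores copies $x_i=(x_{ij})_{j\in I_i}$ of the blocks $\tilde u_i=(u_j)_{j\in I_i}$, where $i\in I_i$. The problem is

$$\text{minimize }\sum_i f_i(x_i)+\sum_j h_j(u_j)\quad\text{subject to } x_i=\tilde u_i,\ \ u_j\in\mathcal U_j. \tag{1}$$

Put $O_j=\{i:j\in I_i\}$ and $n_j=|O_j|$. Block $j$ is *shared* if $n_j\ge2$. The undirected graph $\mathcal G$ joins distinct agents $i,j$ when $j\in I_i$ or $i\in I_j$. Its degrees are at most $d-1$.

Let $F(u)=\sum_if_i(\tilde u_i)$, and let $g_j$ be $h_j$ plus the indicator of $\mathcal U_j$. Euclidean norms are written $|\cdot|$. As in [1], the stationary set $Z^*$ consists of the triples $(x,u,\lambda)$ with

$$x_i=\tilde u_i,\qquad\lambda_i=-\nabla f_i(x_i),\qquad\sum_{i\in O_j}\lambda_{ij}\in\partial g_j(u_j).$$

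*Remark 1:* In the wind farm problem, $u_j$ is an axial induction factor in an interval, $h_j=0$, and $-f_i$ is the power of turbine $i$. The set $I_i$ contains $i$ and its upstream neighbors.

### B. Local Residual and Capacity

Let $L$ be the smoothness constant of Assumption 1 below. The squared residual of $S\subset\mathcal N$ in round $k$ is

$$R_S^k=\sum_{j\in S}\Big[\operatorname{dist}\big(0,\nabla_jF(u^k)+\partial g_j(u_j^k)\big)^2+L^2|x_j^k-\tilde u_j^k|^2\Big]. \tag{2}$$

For $w\in\mathbb R^n$, let $\mathcal E(w)$ be the sum of $(w_i-w_j)^2$ over the edges of $\mathcal G$. The capacity of $S$ at horizon $K\ge1$ is

$$\operatorname{Cap}_K(S)=\min\big\{\mathcal E(w)+|w|^2/K:\ w=1\text{ on }S\big\}. \tag{3}$$

By truncation, the minimizer has values in $[0,1]$. Taking $w\equiv1$ gives $\operatorname{Cap}_K(S)\le n/K$.

## III. ADMM With Communication Delay and Loss

### A. Communication Model

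Fix an integer $s\ge0$ and a loss probability $p\in[0,1)$. A *channel* $\mathcal C$ maps a sequence $a$, extended by $a^k=a^0$ for $k<0$, to

$$(\mathcal Ca)^k=\begin{cases}a^{k-s}&\text{if the delivery in round }k\text{ succeeds},\\(\mathcal Ca)^{k-1}&\text{otherwise},\end{cases}$$

with $(\mathcal Ca)^k=a^0$ for $k\le0$.

For $j\in I_i\setminus\{i\}$, there is a channel $\mathcal C_{ij}^\downarrow$ from $j$ to $i$ and a channel $\mathcal C_{ij}^\uparrow$ from $i$ to $j$. All deliveries are independent and succeed with probability $q=1-p$. The maps $\mathcal C_{jj}^\downarrow$ and $\mathcal C_{jj}^\uparrow$ are identities. This formalizes the model of [1, Sec. V-C].

### B. Algorithm

Write $\hat u_{ij}=\mathcal C_{ij}^\downarrow u_j$ and $\hat r_{ij}=\mathcal C_{ij}^\uparrow(x_{ij}+\lambda_{ij}/\rho)$. Round $k\ge1$ performs

$$u_j^k=\operatorname*{argmin}_v\ g_j(v)+\frac\rho2\sum_{i\in O_j}|v-\hat r_{ij}^{k-1}|^2, \tag{4}$$

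$$x_i^k=\operatorname*{argmin}_x\ f_i(x)+\langle\lambda_i^{k-1},x\rangle+\frac\rho2|x-\hat u_i^k|^2, \tag{5}$$

$$\lambda_i^k=\lambda_i^{k-1}+\rho(x_i^k-\hat u_i^k). \tag{6}$$

For $s=p=0$, these are the updates (17), (20) and (21) of [1]. A start is *consistent* if $x_i^0=\tilde u_i^0$ and $\lambda_i^0=-\nabla f_i(x_i^0)$ for all $i$.

## IV. Convergence and Implementation

### A. Convergence Analysis

*Assumption 1:* Each $\nabla f_i$ is $L$-Lipschitz and each $f_i+\frac\mu2|\cdot|^2$ is convex, where $L>0$ and $0\le\mu\le L$.

*Assumption 2:* Each $\mathcal U_j$ is compact and convex, each $h_j$ is finite and convex, and $u_j^0\in\mathcal U_j$. The number $D>0$ is large enough that, for all $i$ and $j$:

1. $\prod_{l\in I_i}\mathcal U_l$ has diameter at most $D$;
2. $|x_i^0-\tilde u_i^0|\le D$ and $|\lambda_i^0+\nabla f_i(\tilde u_i^0)|\le LD$;
3. $h_j(u_j^0)-h_j(v)+\langle\nabla_jF(u^0),u_j^0-v\rangle\le LD^2$ for all $v\in\mathcal U_j$.

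One may always take $\mu=L$. A suitable $D$ always exists and is a maximum of local quantities.

**Theorem 1:** Let Assumptions 1 and 2 hold, with $s=p=0$ and $\rho>\max\{L,2\mu\}$. There is a constant $C_1$, depending only on $d$, $L/\rho$ and $\mu/\rho$, such that for all $S\subset\mathcal N$ and $k_0,K\ge1$,

$$\frac1K\sum_{k=k_0+1}^{k_0+K}R_S^k\le C_1\rho^2D^2\operatorname{Cap}_K(S). \tag{7}$$

In particular, $\operatorname{dist}((x^k,u^k,\lambda^k),Z^*)\to0$.

*Proof:* See Appendix A. ■

For imperfect links, define

$$\ell=s+\frac1{1-p},\qquad\Gamma=\begin{cases}1&\text{if every block is shared},\\\sqrt\ell&\text{otherwise}.\end{cases}$$

**Theorem 2:** There are constants $C_0,C_2$, depending only on $d$, with the following property. Let Assumptions 1 and 2 hold, let the start be consistent, and let

$$\rho\ge C_0L(1+s)^2\,\Gamma. \tag{8}$$

Then $\operatorname{dist}((x^k,u^k,\lambda^k),Z^*)\to0$ almost surely. Moreover, for all $S\subset\mathcal N$ and $K\ge1$,

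$$\frac1K\sum_{k=1}^K\mathbb E R_S^k\le C_2\,\rho\,\ell\,\Gamma LD^2\operatorname{Cap}_K(S). \tag{9}$$

*Proof:* See Appendix B. ■

*Remark 2:* In [1], the penalty satisfies $\rho\gamma_i\ge2L^2$, where $\gamma_i$ is the strong convexity modulus of (5). With strict inequality, this implies the condition of Theorem 1. To see this, take $\mu=\min\{L,\max_i(\rho-\gamma_i)_+\}$. The bound $\gamma_i\le\rho+L$ forces $\rho>L$. If $\rho\le2\mu$, then $\rho\gamma_i\le\rho^2/2\le2L^2$ for some $i$, a contradiction.

Equality cannot be allowed in general. For one agent with $f(x)=-Lx^2/2$, $\mathcal U=\{0\}$ and $\rho=2L$, the multiplier changes sign in every round.

*Remark 3:* The theorem of [1] also allows a nonseparable regularizer and constraint set. The $u$-update is then centralized, and convergence is covered by [3]. Our results concern the separable case, which includes Algorithm 1 of [1].

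For wind farms with a bounded interaction range, the theorems give the following.

**Corollary 1:** Let the agents lie in the plane at mutual distances at least $1$, and let every edge have length at most $r_0$. Then

$$\operatorname{Cap}_K(\{j\})\le\frac{C}{\log(K+1)},\qquad\operatorname{Cap}_K(S)\le C\,\frac{(r+\sqrt K)^2}{K}$$

for every agent $j$ and every set $S$ within a disc of radius $r$. Here $C$ depends only on $r_0$.

*Proof:* See Appendix E. ■

Thus, under either theorem, each turbine has mean squared residual $O(1/\log(K+1))$, however large the farm is. A patch of radius $\sqrt K$ containing on the order of $K$ turbines has mean squared residual $O(1/K)$ per turbine.

### B. Implementation

(a) Condition (8) needs no knowledge of $n$. If no agent is isolated, one can arrange $\Gamma=1$ by letting a neighbor store a copy of each unshared block. Neither the objective nor $\mathcal G$ changes.

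(b) The power model of [1] is smooth near the feasible box when the lower control bounds are positive, but its gradient is not globally Lipschitz. Multiplying $f_i$ by a smooth cutoff equal to one near the box gives Assumption 1 without changing the constrained problem.

(c) The bounds (7) and (9) are averages over rounds. They do not give a rate for the last iterate, or one round that is good for all agents at once. The constants have not been optimized.

## V. Worst-Case Examples

### A. Networks of Different Sizes and Shapes

**Theorem 3:** Fix any copy pattern $(I_i)$ with degrees at most $d-1$, a set $S$, and $K\ge1$. Let $0<\mu\le L$, $D>0$, $\rho>\max\{L,2\mu\}$ and $s=p=0$. There are an instance and an initial point satisfying Assumptions 1 and 2 such that

$$R_S^k\ge c_d\,\mu^2D^2\operatorname{Cap}_K(S),\qquad1\le k\le K+1.$$

Here $c_d>0$ depends only on $d$. The instance has $h_j=0$, and each $\mathcal U_j$ is a ball of dimension $O(\log(K+1))$.

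*Proof:* See Appendix C. ■

Let $W_K(S)$ be the supremum of $K^{-1}\sum_{k=2}^{K+1}R_S^k$ over all instances and initial points with these parameters, allowing any block dimensions.

**Corollary 2:** In the setting of Theorem 3,

$$W_K(S)\asymp L^2D^2\operatorname{Cap}_K(S),$$

with constants depending only on $d$, $\mu/L$ and $\rho/L$. In particular:

(a) On a cubic grid of dimension $\delta$ with $n$ agents,

$$\frac{L^2D^2}{W_K(\{j\})}\asymp\frac Kn+\begin{cases}\sqrt K,&\delta=1,\\\log(K+1),&\delta=2,\\1,&\delta\ge3.\end{cases}$$

(b) Let an increasing sequence of finite induced subgraphs containing $j$ exhaust an infinite connected graph of bounded degree. Then $W_K(\{j\})\to0$ as $K\to\infty$, uniformly over the subgraphs, if and only if simple random walk on the infinite graph is recurrent.

*Proof:* See Appendix E. ■

### B. Effect of Communication Delay

**Theorem 4:** Let $p=0$ and $L<\rho\le Ls^2/40$. There is a two-agent instance with box constraints, shared blocks and a consistent start, satisfying Assumptions 1 and 2 with $\mu=L$, whose iterates do not converge to $Z^*$.

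*Proof:* See Appendix D. ■

The costs in both examples are constructed for the purpose. They show what the assumptions allow and are not wake models.

## VI. Conclusion

From a consistent start, the ADMM of [1] converges almost surely under fixed delay and independent losses. When every block is shared, the penalty threshold that works for all loss rates has order $Ls^2$ for large $s$. Local accuracy is controlled by graph capacity, which gives the exact worst-case order for perfect links. It remains open whether $\Gamma$ can be removed from (8), and whether Theorem 3 holds with blocks of fixed dimension.

## Appendix A: Proof of Theorem 1

Auxiliary symbols are local to each appendix, and $\Delta a^k=a^k-a^{k-1}$.

Appendices A and B use the following normalization. Subtract from $f_i$ its affine approximation at $\tilde u_i^0$, add $\nabla f_i(\tilde u_i^0)$ to $\lambda_i$, and add $\langle\nabla_jF(u^0),\cdot\rangle$ to $h_j$. The primal iterates and residuals are unchanged. At feasible points we now have $|\nabla f_i|\le LD$ and $|f_i|\le LD^2/2$. By (5) and (6),

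$$\lambda_i^k=-\nabla f_i(x_i^k),\qquad k\ge1. \tag{10}$$

In both appendices, $w$ is the minimizer in (3).

Now let $s=p=0$ and put $y_i^k=\lambda_i^{k-1}+\rho(x_i^{k-1}-\tilde u_i^k)$. By (4),

$$\sum_{i\in O_j}y_{ij}^k\in\partial g_j(u_j^k). \tag{11}$$

*Lemma 1:* Let $\theta=L/\sqrt{L^2+\rho(\rho-2\mu)}<1$ and $\beta=1/(1-\theta)$. Then

$$|\lambda_i^k|\le\beta\rho D,\qquad|x_i^k-\tilde u_i^k|\le2\beta D,\qquad|y_i^k|\le4\beta\rho D.$$

*Proof:* For $k\ge1$, put $a=x_i^k-\tilde u_i^0$ and $b=\nabla f_i(x_i^k)$. Since $\langle a,b\rangle\ge-\mu|a|^2$ and $|b|\le L|a|$,

$$|\rho a+b|^2\ge\rho(\rho-2\mu)|a|^2+|b|^2\ge|b|^2/\theta^2.$$

By (6) and (10), $\rho a+b=\rho(\tilde u_i^k-\tilde u_i^0)-\lambda_i^{k-1}$. Hence $|\lambda_i^k|\le\theta(\rho D+|\lambda_i^{k-1}|)$, and the first bound follows by induction. The others follow from (6) and Assumption 2. ■

Define $\mathcal L_i(x,v,\lambda)=f_i(x)+\langle\lambda,x-v\rangle+\frac\rho2|x-v|^2$. The next estimate is essentially that of [3].

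*Lemma 2:* Let $\kappa_0=\min\{(\rho-2\mu)(\rho+\mu),(\rho-L)(\rho+2L)\}/(2\rho)>0$. For $k\ge2$,

$$\mathcal L_i(x_i^{k-1},\tilde u_i^k,\lambda_i^{k-1})-\mathcal L_i(x_i^k,\tilde u_i^k,\lambda_i^k)\ge\kappa_0|\Delta x_i^k|^2.$$

*Proof:* Put $a=\Delta x_i^k$ and $b=-\Delta\lambda_i^k$. By (6) and (10), the left side equals

$$f_i(x_i^{k-1})-f_i(x_i^k)+\langle\nabla f_i(x_i^k),a\rangle+\tfrac\rho2|a|^2-|b|^2/\rho.$$

The function $f_i+\frac\mu2|\cdot|^2$ is convex and $(L+\mu)$-smooth. Write $|b+\mu a|^2=t(L+\mu)^2|a|^2$ with $t\in[0,1]$. The first three terms sum to at least $\frac12(t(L+\mu)-\mu)|a|^2$. Cocoercivity gives $|b|^2\le(\mu^2+t(L^2-\mu^2))|a|^2$. The resulting lower bound is affine in $t$, and its values at $t=0,1$ give $\kappa_0$. ■

*Proof of Theorem 1:* Put $v_i=\max_{j\in I_i}w_j$ and

$$V^k=\sum_iv_i^2\mathcal L_i(x_i^k,\tilde u_i^k,\lambda_i^k)+\sum_jw_j^2g_j(u_j^k).$$

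By (11) and $0\le v_i^2-w_j^2\le2v_i(v_i-w_j)$, the $u$-update increases $V$ by at most

$$\sum_i\sum_{j\in I_i}\Big[(w_j^2-v_i^2)\langle y_{ij}^k,\Delta u_j^k\rangle-\frac\rho2v_i^2|\Delta u_j^k|^2\Big]\le\frac2\rho\sum_i\sum_{j\in I_i}(v_i-w_j)^2|y_{ij}^k|^2.$$

Also $(v_i-w_j)^2\le2\sum_{l\in I_i}(w_l-w_i)^2$. Lemmas 1 and 2 therefore give, for $k\ge2$,

$$V^k-V^{k-1}\le128\beta^2\rho D^2\mathcal E(w)-\kappa_0\sum_iv_i^2|\Delta x_i^k|^2. \tag{12}$$

For $k\ge1$, smoothness and Lemma 1 give $|\mathcal L_i(x_i^k,\tilde u_i^k,\lambda_i^k)|\le5\beta^2\rho D^2$. By (11), $g_j(u_j^{k_0})-g_j(u_j^{k_0+K})\le4d\beta\rho D^2$. Since $\sum_iv_i^2\le d|w|^2$,

$$V^{k_0}-V^{k_0+K}\le14d\beta^2\rho D^2|w|^2.$$

Next, $y_i^k=\lambda_i^k-\rho\Delta x_i^k$ and $|x_i^k-\tilde u_i^k|\le(L/\rho)|\Delta x_i^k|$. Thus $|\nabla f_i(\tilde u_i^k)+y_i^k|\le2\rho|\Delta x_i^k|$. As $v_i=1$ whenever $I_i$ meets $S$, (11) yields

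$$R_S^k\le5d\rho^2\sum_iv_i^2|\Delta x_i^k|^2.$$

Summing (12) proves (7) with $C_1=640d^2\beta^2\rho/\kappa_0$.

Taking $S=\mathcal N$ shows that $\sum_kR_{\mathcal N}^k<\infty$. By compactness and (10), the iterates are bounded. The graphs of the $\partial g_j$ are closed, so every limit point lies in $Z^*$. Hence the distance to $Z^*$ tends to zero. ■

## Appendix B: Proof of Theorem 2

We evaluate the cost at a weighted average of all versions of a block that are stored or in transit. Tracking such an average is a classical device for asynchronous algorithms [12]. Here its random fluctuation also supplies the decrease that compensates for losses.

Throughout, $C$ depends only on $d$ and may change between occurrences. Put $\sigma=1+s$ and $\kappa=2dL\Gamma$, and assume $\rho\ge4dL$. Let $\mathcal F_k$ be generated by the deliveries up to round $k$, with conditional expectation $\mathbb E_k$. Note that $u^k$ is $\mathcal F_{k-1}$-measurable.

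For a random sequence, write $\|a\|^2=\sum_{k=1}^K\mathbb E|a^k|^2$. Delaying a sequence that vanishes for $k\le0$ does not increase this norm.

Define

$$G_i^k=2\nabla f_i(x_i^k)-\nabla f_i(x_i^{k-1}),\qquad\check u_{ij}=\mathcal C_{ij}^\uparrow\hat u_{ij},\qquad\hat G_{ij}=\mathcal C_{ij}^\uparrow G_{ij},$$

$$e_j^k=\sum_{i\in O_j}(u_j^k-\check u_{ij}^{k-1}),\qquad a_j^k=\Big(\sum_{i\in O_j}|u_j^k-\check u_{ij}^{k-1}|^2\Big)^{1/2}.$$

Then $|\Delta u_j^k|\le a_j^k$ and $|e_j^k|\le\sqrt d\,a_j^k$. By (6), (10) and the consistent start, $\hat r_{ij}=\check u_{ij}-\hat G_{ij}/\rho$. Hence (4) gives

$$\xi_j^k:=-\rho e_j^k-\sum_{i\in O_j}\hat G_{ij}^{k-1}\in\partial g_j(u_j^k). \tag{13}$$

Let $M_j=1+(n_j-1)(2\ell-1)$. Shared blocks have $M_j\ge2\ell$, and for all $j,l$,

$$M_j\le2d\ell,\qquad qM_j\le2d\sigma,\qquad\ell\le\Gamma^2M_j,\qquad M_l\le2d\Gamma^2M_j. \tag{14}$$

Define a probability measure $\nu_j^k$ on $\mathcal U_j$ by

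$$M_j\nu_j^k[\phi]=\phi(u_j^k)+\sum_{i\in O_j\setminus\{j\}}\Big\{\sum_{r=0}^{s-1}\big[\phi(u_j^{k-r})+\phi(\hat u_{ij}^{k-r})\big]+\frac pq\phi(\hat u_{ij}^k)+\frac1q\phi(\check u_{ij}^k)\Big\}.$$

Let $c_j^k\in\mathcal U_j$ be the mean of $\nu_j^{k-1}$, so that $c^k=u^0$ for $k\le1$. Put $\tilde c_i=(c_j)_{j\in I_i}$ and $b_j^k=c_j^{k+1}-c_j^k$.

*Lemma 3:* For every $\mathcal F_{k-1}$-measurable function $\phi$ on $\mathcal U_j$,

$$M_j\big(\mathbb E_{k-1}\nu_j^k[\phi]-\nu_j^{k-1}[\phi]\big)=\sum_{i\in O_j}\big(\phi(u_j^k)-\phi(\check u_{ij}^{k-1})\big).$$

In particular, $\mathbb E_{k-1}b_j^k=e_j^k/M_j$.

*Proof:* The term $i=j$ is immediate. For $i\ne j$, omit the indices. The three terms in braces have expected increments

$$\phi(u^k)-\phi(u^{k-s})+\mathbb E_{k-1}[\phi(\hat u^k)-\phi(\hat u^{k-s})],$$

$$\phi(u^{k-s})-\mathbb E_{k-1}\phi(\hat u^k),\qquad\mathbb E_{k-1}\phi(\hat u^{k-s})-\phi(\check u^{k-1}).$$

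These add up to $\phi(u^k)-\phi(\check u^{k-1})$. ■

Next put $B_j=\bigcup_{i\in O_j}I_i$ and

$$Y_j=\frac{\|a_j\|^2}{M_j}+\|b_j\|^2,\qquad\zeta_j^k=\nabla_jF(c^k)-\sum_{i\in O_j}\hat G_{ij}^{k-1}+2\kappa(u_j^k-c_j^k).$$

*Lemma 4:* Each of

$$\|\zeta_j\|^2,\qquad\kappa^2\|u_j-c_j\|^2,\qquad\|\nabla_jF(u)-\nabla_jF(c)\|^2,\qquad L^2\|x_j-\tilde u_j\|^2$$

is at most $C\kappa^2\sigma^2M_j\sum_{l\in B_j}Y_l$.

*Proof: Step 1 (stale actions).* Fix $i\in O_j\setminus\{j\}$. Let $\iota$ indicate delivery on $\mathcal C_{ij}^\downarrow$ in round $k$, and put $\delta=u_j^{k-s}-\hat u_{ij}^{k-1}$. Then $\hat u_{ij}^k=\hat u_{ij}^{k-1}+\iota\delta$.

In $\mathbb E[M_jc_j^{k+1}\mid\mathcal F_{k-1},\iota]$, the coefficient of $\hat u_{ij}^k$ is $p/q+1=1/q$. The summand $1$ comes from the term $r=0$ if $s\ge1$, and from $\check u_{ij}^k$ if $s=0$. Taking the variance over $\iota$ gives

$$M_j^2\,\mathbb E_{k-1}|b_j^k|^2\ge\frac pq|\delta|^2=\frac1q\mathbb E_{k-1}|\hat u_{ij}^k-u_j^{k-s}|^2.$$

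Therefore $\|\hat u_{ij}-u_j\|\le\sqrt q\,M_j\|b_j\|+s\|a_j\|$.

The point $c_j^k$ is a convex combination, with fixed weights, of the points $u_j^{k-1-r}$ and $\hat u_{ij}^{k-1-r}$ for $0\le r\le s$, and the points $\check u_{ij}^{k-1}$. The triangle inequality and (14) now give

$$\|\hat u_{ij}-u_j\|^2+\|u_j-c_j\|^2\le C\sigma^2M_jY_j,\qquad i\in O_j. \tag{15}$$

*Step 2 (local variables).* We have $\|x_i-\hat u_i\|\le(L/\rho)\|\Delta x_i\|$ and $\|\Delta x_i\|\le2\|x_i-\hat u_i\|+\|\Delta\hat u_i\|$. Since $L/\rho\le1/4$,

$$\|\Delta x_i\|\le2\|\Delta\hat u_i\|\le4\|\hat u_i-\tilde u_i\|+2\|\Delta\tilde u_i\|.$$

Together with (15), this yields

$$L^2\|x_i-\tilde u_i\|^2+\|G_i-\nabla f_i(\tilde c_i)\|^2\le CL^2\sigma^2\sum_{l\in I_i}M_lY_l. \tag{16}$$

Equations (14)–(16) bound the last three quantities in the lemma.

*Step 3 (stale means).* For $i\in O_j$ and $l\in I_i$, put $z^k=(\mathcal C_{ij}^\uparrow c_l)^k-c_l^{k+1}$. We claim that

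$$\|z\|^2\le C\Gamma^2M_jY_l. \tag{17}$$

If $i=j$, then $z=-b_l$ and the claim holds. Otherwise put $\beta^k=e_l^k/M_l$ and $y^k=c_l^{k-s}-c_l^k$. The martingale differences $b_l^k-\beta^k$ are orthogonal, so

$$\|y\|^2\le2s\|b_l\|^2+2s^2\|\beta\|^2.$$

Let $\iota$ now indicate delivery on $\mathcal C_{ij}^\uparrow$ in round $k$. Then $z^k=\iota y^k+(1-\iota)z^{k-1}-b_l^k$, and

$$\begin{aligned}\mathbb E_{k-1}|z^k|^2&=q|y^k|^2+p|z^{k-1}|^2+\mathbb E_{k-1}|b_l^k|^2-2\langle z^{k-1},\beta^k\rangle-2\langle y^k-z^{k-1},\mathbb E_{k-1}[\iota b_l^k]\rangle\\&\le(1-q/2)|z^{k-1}|^2+2q|y^k|^2+6\,\mathbb E_{k-1}|b_l^k|^2+4|\beta^k|^2/q.\end{aligned}$$

The inequality uses $|\mathbb E_{k-1}[\iota b_l^k]|^2\le q\,\mathbb E_{k-1}|b_l^k|^2$ and Young's inequality. Summing from $z^0=0$ and using (14),

$$\|z\|^2\le C\big(\ell\|b_l\|^2+\ell^2\|\beta\|^2\big)\le C\ell\,\Gamma^2Y_l.$$

Block $j$ is shared in this case, so $\ell\le M_j$ and (17) follows.

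*Step 4 (stale gradients).* Put $\alpha=\nabla_jf_i(\tilde c_i)-G_{ij}$. A channel only selects a past index, so

$$\nabla_jf_i(\tilde c_i^k)-\hat G_{ij}^{k-1}=\nabla_jf_i(\tilde c_i^k)-\nabla_jf_i\big((\mathcal C_{ij}^\uparrow\tilde c_i)^{k-1}\big)+(\mathcal C_{ij}^\uparrow\alpha)^{k-1}.$$

The gradient difference on the right is controlled by (17). For $i\ne j$, the delivery on $\mathcal C^\uparrow_{ij}$ in round $k$ is independent of $\alpha^{k-s}$ and of the past. Hence

$$\mathbb E|(\mathcal C_{ij}^\uparrow\alpha)^k|^2=q\,\mathbb E|\alpha^{k-s}|^2+p\,\mathbb E|(\mathcal C_{ij}^\uparrow\alpha)^{k-1}|^2.$$

Summing gives $\|\mathcal C_{ij}^\uparrow\alpha\|\le\|\alpha\|$, which is trivial for $i=j$. The bound on $\zeta_j$ now follows from (14)–(17). ■

*Proof of Theorem 2:* Define

$$V^k=\sum_iw_i^2f_i(\tilde c_i^{k+1})+\sum_jw_j^2\,\nu_j^k\big[g_j+\kappa|\cdot-c_j^{k+1}|^2\big].$$

By smoothness and Lemma 3, the conditional expected increment of the first sum is at most

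$$\sum_j\sum_{i\in O_j}w_i^2\Big(\frac{\langle\nabla_jf_i(\tilde c_i^k),e_j^k\rangle}{M_j}+\frac L2\mathbb E_{k-1}|b_j^k|^2\Big).$$

We replace $w_i^2$ by $w_j^2$ using

$$|w_i^2-w_j^2|\le(w_i-w_j)^2+2w_j|w_i-w_j|,\qquad w_i^2\le2w_j^2+2(w_i-w_j)^2.$$

Since $|\nabla f_i(\tilde c_i^k)|\le LD$, $|e_j^k|\le dD$ and $|b_j^k|\le D$, Young's inequality gives the bound

$$\sum_jw_j^2\Big(\frac{\langle\nabla_jF(c^k),e_j^k\rangle+dL|e_j^k|^2}{M_j}+dL\,\mathbb E_{k-1}|b_j^k|^2\Big)+CLD^2\mathcal E(w). \tag{18}$$

For the second sum, apply Lemma 3 to $\phi=g_j+\kappa|\cdot-c_j^k|^2$. Moving the center from $c_j^k$ to the mean $c_j^{k+1}$ subtracts $\kappa|b_j^k|^2$. By (13), the expected increment for block $j$ is at most $w_j^2$ times

$$\frac{\langle\xi_j^k+2\kappa(u_j^k-c_j^k),e_j^k\rangle-\kappa(a_j^k)^2}{M_j}-\kappa\,\mathbb E_{k-1}|b_j^k|^2. \tag{19}$$

By the definitions,

$$\xi_j^k+\nabla_jF(c^k)+2\kappa(u_j^k-c_j^k)=\zeta_j^k-\rho e_j^k. \tag{20}$$

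Add (18) and (19), use $\langle\zeta,e\rangle\le\rho|e|^2/4+|\zeta|^2/\rho$, and sum over $k$. Assumption 2 gives $V^0-V^K\le\frac32LD^2|w|^2$. Writing $H=KD^2\operatorname{Cap}_K(S)$, we obtain

$$\sum_jw_j^2\Big(\frac{\rho\|e_j\|^2}{2M_j}+\frac\kappa2Y_j\Big)\le CLH+\sum_j\frac{w_j^2\|\zeta_j\|^2}{\rho M_j}. \tag{21}$$

Every $l\in B_j$ is within graph distance two of $j$, and $Y_l\le(d+1)KD^2$. Using $w_j^2\le2w_l^2+2(w_j-w_l)^2$, we get

$$\sum_jw_j^2\sum_{l\in B_j}Y_l\le C\sum_lw_l^2Y_l+CH. \tag{22}$$

By Lemma 4 and (22), the last sum in (21) is at most $(C\kappa^2\sigma^2/\rho)(\sum_lw_l^2Y_l+H)$. Choose $C_0$ so that (8) makes the prefactor at most $\kappa/4$ and ensures $\rho\ge2\kappa\sigma^2$. Absorbing this term and using (22) again gives

$$\sum_jw_j^2\Big(\frac{\rho\|e_j\|^2}{M_j}+\kappa\sum_{l\in B_j}Y_l\Big)\le C\kappa H.$$

Finally, (13), (20), Lemma 4 and $M_j\le2d\ell$ yield

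$$\sum_{k=1}^K\mathbb ER_S^k\le C\sum_jw_j^2\Big(\rho^2\|e_j\|^2+\kappa^2\sigma^2M_j\sum_{l\in B_j}Y_l\Big)\le C\rho\ell\kappa H.$$

This is (9). For $S=\mathcal N$, we have $H=nD^2$ for every $K$, so $\sum_kR_{\mathcal N}^k<\infty$ almost surely. Convergence to $Z^*$ follows as in Appendix A. ■

## Appendix C: Proof of Theorem 3

Each block will travel along a curve, driven by a flow of energy toward $S$. We construct the curve and the flow, and then fit cost functions to the motion. Write $\mathrm{Cap}=\operatorname{Cap}_K(S)$ and $T=K+1$.

*Lemma 5:* In dimension $O(\log T)$ there are a skew-symmetric matrix $A$ of operator norm at most $1$ and a unit vector $z$ such that

$$\chi(t):=|e^{tA}z-z|^2\ge\min\{t^2,1\}/10,\qquad0\le t\le T.$$

*Proof:* Let $A$ generate $N$ planar rotations with independent frequencies $\theta_r$, uniform on $[0,1]$. Give $z$ equal length in each plane. Then $\chi(t)=\frac2N\sum_r(1-\cos\theta_rt)$.

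For $t\ge1$, its mean is $2(1-\sin t/t)>0.3$. Hoeffding's inequality gives $\mathbb P(\chi(t)<0.2)\le e^{-N/800}$. If $N>800\log(20T)$, some choice has $\chi\ge0.2$ on the grid of spacing $1/20$ in $[1,T]$. As $\chi$ is $2$-Lipschitz, $\chi\ge0.1$ on $[1,T]$.

For $t\le1$, monotonicity of $(1-\cos t)/t^2$ gives $\chi(t)\ge t^2\chi(1)$. ■

*Lemma 6:* There are numbers $B_{ij}$, $j\in I_i$, whose sums $P_i=\sum_{j\in I_i}B_{ij}$ and $Q_j=\sum_{i\in O_j}B_{ij}$ satisfy

$$0\le P_i\le\frac1K,\qquad Q_j\ge0,\qquad|B_{ij}|\le3d\sqrt{Q_j},\qquad\frac{\mathrm{Cap}}2\le\sum_{j\in S}Q_j\le\sum_jQ_j\le\mathrm{Cap}.$$

*Proof:* Let $w$ minimize (3), and put $\pi_j=\sum_{l\sim j}(w_j-w_l)+w_j/K$. Then $\pi_j=0$ outside $S$ and $0\le\pi_j\le d$ on $S$. Also

$$\mathrm{Cap}=\sum_j\pi_jw_j=\sum_j\pi_j=\sum_jw_j/K.$$

Let $\varphi(t)=t-t^2/4$. For each edge choose one ordering $(i,j)$ with $j\in I_i$, and set $B_{ij}=\varphi(w_j)-\varphi(w_i)$. Set the other off-diagonal entries to zero. Choose $B_{ii}$ so that $P_i=\varphi'(w_i)w_i/K$. Then

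$$Q_j=P_j+\sum_{l\sim j}\big(\varphi(w_j)-\varphi(w_l)\big)=\frac{\pi_j}2+\frac14\sum_{l\sim j}(w_j-w_l)^2\in[0,d].$$

This formula and $\sum_jQ_j=\sum_iP_i$ give the bounds on the sums. For $i\ne j$, we have $|B_{ij}|\le|w_i-w_j|\le2\sqrt{Q_j}$. Hence $|B_{jj}|\le Q_j+2(d-1)\sqrt{Q_j}\le3d\sqrt{Q_j}$. ■

We also use the interpolation theorem of [13, Sec. 3.4]. Finitely many triples $(x^k,g^k,f^k)$ are points, gradients and values of a function with $1$-Lipschitz gradient if, for all $k,l$,

$$\Big|f^k-f^l-\tfrac12\langle g^k+g^l,x^k-x^l\rangle\Big|\le\tfrac14\big(|x^k-x^l|^2-|g^k-g^l|^2\big). \tag{23}$$

*Proof of Theorem 3:* By scaling costs and variables, assume $\mu=1$ and $D=4\sqrt d$. Then $\rho>2$ and $L\ge1$. Let each $\mathcal U_j$ be the ball of radius $2$ about the origin. Put $\tau=1/(200d^{3/2})$, $\eta=\tau/(3d^{3/2})$, and

$$\omega_j=\frac\eta\rho\sqrt{Q_j/n_j},\qquad t_{ij}=\eta B_{ij}\sqrt{n_j/Q_j},$$

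with $t_{ij}=0$ if $Q_j=0$. Then $|t_{ij}|\le\tau$, $\omega_j\le\tau$, and

$$\sum_{i\in O_j}t_{ij}=\rho n_j\omega_j,\qquad\sum_{j\in I_i}t_{ij}\omega_j=\eta^2P_i/\rho. \tag{24}$$

*The trajectory.* Let $z_j^k=e^{k\omega_jA}z$ and $A_j=\int_0^1Ae^{t\omega_jA}\,dt$, so that $z_j^{k+1}-z_j^k=\omega_jA_jz_j^k$. For all integers $k$, define

$$u_j^k=2z_j^k-z_j^{k-1},\qquad\lambda_{ij}^k=t_{ij}A_jz_j^k,\qquad x_{ij}^k=u_j^k+\Delta\lambda_{ij}^k/\rho.$$

The points $u_j^k$ are interior to $\mathcal U_j$, and (6) holds. By (24),

$$\sum_{i\in O_j}\lambda_{ij}^k=\rho n_j(z_j^{k+1}-z_j^k). \tag{25}$$

Hence $\sum_{i\in O_j}(x_{ij}^k+\lambda_{ij}^k/\rho)=n_ju_j^{k+1}$, which is (4).

Update (5) will hold for $1\le k\le T$ if $f_i$ has a $1$-Lipschitz gradient and $\nabla f_i(x_i^k)=-\lambda_i^k$, because the subproblem is then strongly convex.

*The costs.* Put $\alpha=|Az|^2$. For $0\le k\le T$, assign the gradient $-\lambda_i^k$ and the value $-k\alpha\eta^2P_i/\rho$ to $x_i^k$. Fix $0\le l<k\le T$, and set $m=k-l$ and $Z^2=\sum_{j\in I_i}\chi(m\omega_j)$.

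We have $x_{ij}^k=X_{ij}z_j^k$, where

$$X_{ij}=I+(I+t_{ij}A_j/\rho)(I-e^{-\omega_jA}).$$

In operator norm, $|A_j|\le1$, $|X_{ij}-I|\le2\omega_j$ and $|X_{ij}^{\mathsf T}A_j-A|\le3\omega_j$. The right side of (23) is therefore at least $\frac14((1-2\tau)^2-\tau^2)Z^2\ge Z^2/5$.

Let $\psi(t)=\langle Az,e^{tA}z\rangle$. Skew-symmetry gives $\frac12\langle A(z_j^k+z_j^l),z_j^k-z_j^l\rangle=\psi(m\omega_j)$. By (24), the left side of (23) is at most

$$\Big|\sum_{j\in I_i}t_{ij}\big(\psi(m\omega_j)-\alpha m\omega_j\big)\Big|+3\tau\sum_{j\in I_i}\omega_j\sqrt{\chi(m\omega_j)}.$$

Lemma 5 gives $\omega_j\le4\sqrt{\chi(m\omega_j)}$, so the second term is at most $12\tau Z^2$. For the first term there are two cases.

- If $m\omega_j\le1$ for all $j\in I_i$, then $|\psi(t)-\alpha t|\le t^2/2$ bounds it by $5\tau Z^2$.
- Otherwise $Z^2\ge1/10$. By $|\psi|\le1$ and (24), it is at most $d\tau+T\eta^2/(\rho K)\le2d\tau\le20d\tau Z^2$.

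The total is at most $32d\tau Z^2\le Z^2/5$. Thus (23) holds and the functions $f_i$ exist. Assumption 2 holds because $|x_{ij}^0-u_j^0|\le\tau^2$ and $|\lambda_{ij}^0|\le\tau$.

*The residual.* By (25) and Lemma 5, $|\sum_i\lambda_{ij}^k|\ge\eta\sqrt{Q_j}/4$. Since $|x_{ij}^k-u_j^k|\le\tau\omega_j$,

$$\sum_j\Big|\nabla_jF(u^k)+\sum_{i\in O_j}\lambda_{ij}^k\Big|^2\le d^2\tau^2\sum_j\omega_j^2\le d^2\tau^2\eta^2\,\mathrm{Cap}.$$

The triangle inequality and Lemma 6 give, for $1\le k\le T$,

$$\sqrt{R_S^k}\ge\Big(\frac1{4\sqrt2}-d\tau\Big)\eta\sqrt{\mathrm{Cap}}\ge\frac\eta7\sqrt{\mathrm{Cap}}.$$

Undoing the scaling completes the proof. ■

## Appendix D: Proof of Theorem 4

The hypothesis forces $s\ge7$. We first find an undamped oscillation, and then reach it from a consistent start.

*Lemma 7:* There are $\theta\in(0,\pi/3)$ and $0<\varepsilon\le20/s^2$ such that

$$(2e^{\mathrm i\theta}-1)e^{\mathrm i(2s+1)\theta}=e^{\mathrm i\theta}+\varepsilon. \tag{26}$$

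*Proof:* The moduli agree when $\varepsilon^2+2\varepsilon\cos\theta=4(1-\cos\theta)$. On $(0,\pi/3)$, this defines a continuous function $\varepsilon(\theta)\in(0,2\theta^2]$. The phase difference

$$\arg(2e^{\mathrm i\theta}-1)+(2s+1)\theta-\arg(e^{\mathrm i\theta}+\varepsilon(\theta))$$

is continuous, tends to $0$ as $\theta\to0$, and is at least $(2s+1)\theta$. It therefore equals $2\pi$ at some $\theta\le2\pi/(2s+1)$. ■

*Proof of Theorem 4:* Take $I_1=I_2=\{1,2\}$, $\mathcal U_2=\{0\}$ and $f_2=h_2=0$. Let $f_1$ depend only on block 1, which has coordinates $(t,y)$, and start at the origin. Agent 2 returns what it receives, so $\hat r_{21}^k=u_1^{k-2s}$.

*The oscillating coordinate.* Let $\psi^k=0$ for $k\le1$ and $\psi^k=\cos k\theta$ for $k\ge2$. Define

$$y^k=2\psi^k-\psi^{k-1},\qquad\lambda^k=\rho(2\psi^{k+1}-\psi^k-\psi^{k-2s}),\qquad x^k=y^k+\Delta\lambda^k/\rho.$$

These bounded sequences vanish for $k\le0$ and satisfy

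$$2y^{k+1}=x^k+\lambda^k/\rho+y^{k-2s}. \tag{27}$$

For $k\ge N:=2s+3$, equation (26) gives $\lambda^k=\rho\varepsilon\psi^{k-2s-1}$ and $x^k=(1+\varepsilon)\psi^{k-2s-1}$. Put $\gamma=\rho\varepsilon/(1+\varepsilon)\le L/2$. Then $\varphi_k:=\gamma x^k-\lambda^k$ vanishes for $k\ge N$.

*The clock coordinate.* Set $t_k=0$ for $k\le0$ and $t_{k+1}=(t_k+t_{k-2s})/2+1$ for $k\ge0$. By induction, $t_0<t_1<\cdots$. Choose a smooth compactly supported function $\Phi$ that equals $\varphi_ky$ near $(t_k,0)$ for each $0\le k\le N$. For large $V$, define

$$f_1(t,y)=-\tfrac\gamma2y^2+V\Phi(t/V,y/V),\qquad h_1(t,y)=-2\rho Vt,\qquad\mathcal U_1=[0,Vt_N]\times[-4,4].$$

The Hessian of $f_1$ has norm at most $\gamma+O(1/V)\le L$. With $\bar t_k=Vt_{\min\{k,N\}}$, we also have $\nabla f_1(\bar t_k,x^k)=(0,-\lambda^k)$ for all $k\ge0$. Consequently,

$$u_1^k=(\bar t_k,y^k),\qquad x_{11}^k=(\bar t_k,x^k),\qquad\lambda_{11}^k=(0,\lambda^k)$$

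start consistently and satisfy (5) and (6). They satisfy (4) by (27) and the recursion for $t_k$. Once the clock reaches $Vt_N$, monotonicity keeps its projected update there.

For $k\ge N$, we have $\partial_yF(u^k)=-\gamma y^k$. Here $|y^k|\le3$, and $y^k$ does not tend to zero. The iterates therefore have a limit point outside the closed set $Z^*$. ■

## Appendix E: Proofs of the Corollaries

*Proof of Corollary 1:* By the spacing condition, a disc of radius $r$ contains $O((1+r)^2)$ agents, and the degrees are bounded. Let $r_i$ be the distance from $i$ to $j$. Put $J=K^{1/4}$ and

$$w_i=\Big(1-\frac{\log(1+r_i)}{\log(1+J)}\Big)_+.$$

Then $|w|^2/K\le C/\sqrt K$. Summing over dyadic annuli gives

$$\mathcal E(w)\le\frac C{\log^2(1+J)}\sum_{r_i<J}(1+r_i)^{-2}\le\frac C{\log(1+J)}.$$

This proves the first bound. For the second, let $w$ decrease linearly from $1$ at radius $r$ to $0$ at radius $r+\sqrt K$. ■

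*Proof of Corollary 2:* The first assertion combines Theorems 1 and 3.

(a) Let $\Lambda$ be the graph Laplacian. Minimizing the quadratic form in (3) gives

$$\operatorname{Cap}_K(\{j\})^{-1}=\big((\Lambda+I/K)^{-1}\big)_{jj}=\int_0^\infty e^{-t/K}(e^{-t\Lambda})_{jj}\,dt.$$

On a cycle with $2m$ vertices, the diagonal heat kernel is

$$\frac1{2m}\sum_{r=0}^{2m-1}e^{-4t\sin^2(\pi r/(2m))}\asymp\frac1m+(1+t)^{-1/2}.$$

By reflection, the diagonal kernel of a path with $m$ vertices is within a factor two of this. Taking products gives $(e^{-t\Lambda})_{jj}\asymp1/n+(1+t)^{-\delta/2}$ on the grid. Integration proves (a).

(b) The infinite graph is recurrent exactly when

$$c_\infty:=\inf\{\mathcal E(w):w\text{ finitely supported},\ w_j=1\}=0$$

[14, Ch. I]. Restricting such functions to the subgraphs shows that $\limsup_{K\to\infty}\sup\operatorname{Cap}_K(\{j\})\le c_\infty$, where the supremum is over the subgraphs.

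Conversely, fix $K$ and take a pointwise subsequential limit $w$ of the minimizers on the subgraphs. By Fatou's lemma,

$$\mathcal E(w)+|w|^2/K\le\sup\operatorname{Cap}_K(\{j\})\le d.$$

Thus $w$ is square summable, and its finite truncations converge in energy because the degrees are bounded. Hence $c_\infty\le\mathcal E(w)\le\sup\operatorname{Cap}_K(\{j\})$ for every $K$. ■
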